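# BEYOND PŁ: WHICH INNER GRADIENT INEQUALITIES MAKE NONSMOOTH MINIMAX OPTIMIZATION TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex–nonconcave minimax problems are usually analyzed under an inequality that bounds the inner optimality gap by a function $\omega$ of the inner gradient. For a nonsmooth outer variable, polynomial guarantees for blockwise Goldstein stationarity were recently obtained when $\omega$ is quadratic, which is the Polyak–Łojasiewicz (PŁ) case. We determine exactly which $\omega$ admit such guarantees. Among convex $\omega$ with $\omega(0)=0$, a Łojasiewicz inequality with exponent $\theta<1$ is necessary and sufficient, and the stochastic complexity grows as $\epsilon^{-\Theta(1/(1-\theta))}$. The endpoint $\theta=1$ is gradient dominance, which contains both concavity and PŁ. There every randomized algorithm needs $\exp(\epsilon^{-c})$ exact queries, although the same problem is polynomial when the outer variable is smooth. The hard objectives are nonsmooth at only one outer point, and their global minimax solutions are known in advance. We also show that, up to polylogarithmic factors, the PŁ inequality with constant $\mu$ tolerates an additive error of order $\mu\epsilon^2$ and no more.

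## 1 INTRODUCTION

Robust learning and competitive reinforcement learning lead to minimax problems whose inner objective is not concave. The usual substitute for concavity is a gradient inequality. Examples are the PŁ condition (Nouiehed et al., 2019), Łojasiewicz inequalities (Li et al., 2025), and the gradient dominance of policy optimization (Agarwal et al., 2021; Daskalakis et al., 2020). For smooth objectives, all of them give polynomial complexity.

For a merely Lipschitz outer variable, two cases have been treated. Shi & Luo (2026) assume inner concavity. The ZOFOSGDA paper (Anonymous, 2026), which is our starting point, assumes a projected-PŁ condition. Both use randomized smoothing. Smoothing preserves concavity, but Lemma 4.6 of the latter paper recovers PŁ only up to an additive error. This leaves open whether the other inner conditions of the smooth theory survive the loss of smoothness.

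We show that some do not, and we identify which. With smoothness constants normalized to one, the deciding question is whether an inner gradient of size $\nu$ certifies an inner gap of order $\epsilon\nu$. In the smooth theory, a gap of order $\epsilon^2$ is enough. Table 1 lists the consequences.

**Table 1:** Queries for blockwise stationarity at $\delta=\epsilon$. Polynomial factors in the outer dimension and logarithms are omitted, and $k=\theta/(1-\theta)$. Bold entries are new.

| Inner condition | $\omega(t)$ | Smooth outer variable | Lipschitz outer variable |
|---|---|---|---|
| PŁ | $t^2/(2\mu)$ | polynomial | polynomial (Anonymous, 2026) |
| Łojasiewicz, $\frac12<\theta<1$ | $t^{1/\theta}$ | degree bounded in $\theta$ | **between $\epsilon^{-2k}$ and $\epsilon^{-4k}+\epsilon^{-k-4}$** |
| Gradient dominance | $t$ | polynomial | **at least $\exp(\epsilon^{-c})$** |
| PŁ with error $\zeta$ | $t^2/(2\mu)+\zeta$ | polynomial for $\zeta\lesssim\epsilon^2$ | **threshold at $\zeta\approx\mu\epsilon^2$** |

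The paper makes two contributions.

1. We prove complementary upper and lower bounds for every nondecreasing $\omega$. They give a necessary and sufficient condition for polynomial complexity.
2. We obtain two exponential separations under gradient dominance. One is between smooth and Lipschitz outer variables. The other is between the two criteria that ZOFOSGDA attains together: stationarity of the value function stays polynomial, while blockwise stationarity does not.

## 2 RELATED WORK

### 2.1 NONSMOOTH OPTIMIZATION

Randomized algorithms find Goldstein stationary points of Lipschitz functions with polynomially many gradients (Zhang et al., 2020a; Cutkosky et al., 2023) or values (Lin et al., 2022). Deterministic algorithms need exponentially many queries (Kornowski, 2026; Ding & Yuan, 2026). Our lower bound concerns a different obstruction, which randomization does not remove.

### 2.2 MINIMAX OPTIMIZATION

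For composite objectives that are weakly convex in the outer variable, Li et al. (2025) obtain $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$ iterations under an inner Łojasiewicz exponent $\theta$. Khan & Xu (2026) study a stochastic extension. Pan & Li (2026) prove polynomial lower bounds for smooth nonconvex–PŁ problems.

Without inner structure, stationarity is intractable. This was shown under joint constraints by Daskalakis et al. (2021), and under product constraints by Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026). The last paper is the closest earlier lower bound. Its objectives are smooth, and Proposition 5.6 shows that smooth objectives cannot witness hardness under gradient dominance.

## 3 PRELIMINARIES

### 3.1 NOTATIONS

Norms are Euclidean unless marked. For a closed convex set $C$, we write $\mathcal P_C$ for the projection, $N_C$ for the normal cone, and $C_r$ for the closed $r$-neighborhood. The symbol $\mathrm{poly}(n)$ denotes a quantity bounded by a fixed polynomial with absolute coefficients. A tilde hides polylogarithmic factors.

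### 3.2 PROBLEM SETTING AND ASSUMPTIONS

Let $\mathcal X\subseteq\mathbb R^{d_1}$ be closed and convex. Let $\mathcal Y\subseteq\mathbb R^{d_2}$ be compact and convex, with diameter at most $D$. The problem is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_\xi f(x,y;\xi).$$

The value function, the inner gap and the inner slope are

$$\Phi(x)=\max_{y\in\mathcal Y}f(x,y),\quad \Gamma(x,y)=\Phi(x)-f(x,y),\quad S(x,y)=\operatorname{dist}\big(\nabla_yf(x,y),N_{\mathcal Y}(y)\big).$$

The following assumptions hold on $\mathcal X_{\bar\delta}\times\mathcal Y$ for some $\bar\delta>0$. Values and lengths are rescaled so that the regularity constants equal one.

**Assumption 3.1 (Regularity).** The function $f$ is differentiable in $y$. Both $f$ and $\nabla_yf$ are $1$-Lipschitz in $(x,y)$. For some $\Delta\ge1$, the initial point satisfies $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$ and $\Gamma(x_0,y_0)\le\Delta$.

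**Assumption 3.2 (Hybrid oracle).** An SZO query returns $f(x,y;\xi)$, and an SFO query returns $\nabla_yf(x,y;\xi)$. Samples may be reused. Each $f(\cdot\,;\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb EL(\xi)^2\le1$. The stochastic inner gradient is unbiased, with variance at most one.

**Assumption 3.3 (Inner modulus).** For a nondecreasing $\omega:[0,\infty)\to[0,\infty)$,
$$\Gamma(x,y)\le\omega\big(S(x,y)\big).$$

Concavity gives $\omega(t)=Dt$. By (1) below, projected-PŁ gives $\omega(t)=t^2/(2\mu)$. Because the inner gradient is bounded, this also implies a linear modulus. A linear modulus is called *gradient dominance*.

### 3.3 BACKGROUND FOR NONSMOOTH ANALYSIS

For $0<\delta<\bar\delta$, the Goldstein subdifferential $\partial_{\delta,x}f(x,y)$ is the convex hull of the Clarke subgradients of $f(\cdot,y)$ at points within distance $\delta$ of $x$.

For a stepsize $\lambda>0$, put $y^+=\mathcal P_{\mathcal Y}(y+\lambda\nabla_yf(x,y))$ and $\mathcal G_\lambda=(y^+-y)/\lambda$. If $\nabla_yf$ is $\ell$-Lipschitz, then

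$$\|\mathcal G_\lambda\|\le S(x,y),\qquad S(x,y^+)\le(1+\lambda\ell)\|\mathcal G_\lambda\|.\tag{1}$$

The first bound follows from nonexpansiveness of the projection. The second follows from $\nabla_yf(x,y)-\mathcal G_\lambda\in N_{\mathcal Y}(y^+)$.

## 4 PROPOSED METHOD

### 4.1 BLOCKWISE GOLDSTEIN STATIONARITY

**Definition 4.1 (Anonymous, 2026, with unit stepsizes).** A pair $(x,y)\in\mathcal X\times\mathcal Y$ is a $(\delta,\epsilon)$-generalized Goldstein stationary point (GGSP) if

$$\min_{h\in\partial_{\delta,x}f(x,y)}\|x-\mathcal P_{\mathcal X}(x-h)\|\le\epsilon,\qquad \|\mathcal P_{\mathcal Y}(y+\nabla_yf(x,y))-y\|\le\epsilon .$$

The norm of a gradient mapping is nonincreasing in its stepsize. Our lower bound therefore covers all smaller stepsizes, including those of ZOFOSGDA. Throughout, $\epsilon\le1$.

### 4.2 RANDOMIZED SMOOTHING

For a $1$-Lipschitz function $h$ of $x$, let $h_\rho(x)$ be its average over the ball of radius $\rho$ about $x$.

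**Lemma 4.2 (Lin et al., 2022; Anonymous, 2026, Lemmas 4.4 and 5.3).** *The gradient $\nabla h_\rho$ is $(\sqrt{d_1}/\rho)$-Lipschitz and belongs to $\partial_\rho h$. For $u$ uniform on the unit sphere,*
$$\tfrac{d_1}{2\rho}\big[f(x+\rho u,y;\xi)-f(x-\rho u,y;\xi)\big]u$$
*has mean $\nabla_xf_\rho(x,y)$ and second moment at most $2d_1$.*

### 4.3 DESCENT AGAINST A FROZEN RESPONSE

Let $h$ have an $M$-Lipschitz gradient on $C$. An *$(M,t)$-step* replaces $z$ by $z^+=\mathcal P_C(z-\hat g/(2M))$, where $\|\hat g-\nabla h(z)\|\le t/8$. The step is *short* if $\|z^+-z\|\le t/(4M)$.

> **Algorithm 1.** Input: $(x_0,y_0)$ and $\delta,\epsilon,\nu$. Set $r=\nu/6$ and $\rho=\min\{\delta,r\}$. Repeat the following round.
>
> 1. Apply $(1,\nu/2)$-steps to $-f(x,\cdot)$ on $\mathcal Y$ until a short step has been taken.
> 2. Keep $y$ fixed and apply $(\sqrt{d_1}/\rho,\epsilon)$-steps to $f_\rho(\cdot,y)$ on $\mathcal X$. After a short step, return $(x,y)$. Otherwise, end the round once these steps have total length at least $r$.

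## 5 COMPLEXITY GUARANTEES

Success means a correct output with probability at least $2/3$. Proofs are in Appendices C–E.

**Theorem 5.1 (Upper bound).** *Suppose Assumptions 3.1–3.3 hold and $\omega(\nu)\le\epsilon\nu/48$ for some $\nu\in(0,\epsilon]$. Then Algorithm 1 finds a $(\delta,\epsilon)$-GGSP with*

$$Q_{\rm SZO}=\widetilde{\mathcal O}\!\left(\frac{\Delta\, d_1^{3/2}}{\min\{\delta,\nu\}\,\epsilon^{4}}\right),\qquad Q_{\rm SFO}=\widetilde{\mathcal O}\!\left(\frac{\Delta}{\nu^{4}}\right).$$

The main result is the converse.

**Theorem 5.2 (Lower bound).** *There are absolute constants $c,A_0>0$ with the following property. Let $A\ge A_0$, $0<\delta\le\epsilon\le1/A$ and $0\le\nu\le\epsilon$. Suppose that*

$$\omega(t)\ge A\epsilon t\qquad\text{for all }t\in[\nu,A\epsilon].$$

*Then there is a family of instances satisfying Assumptions 3.1–3.3, with $d_1,d_2\le A$ and $D=\Delta=1$, on which every randomized algorithm that finds a $(\delta,\epsilon)$-GGSP needs at least*

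$$\min\big\{\exp(A^c),\ (A\nu)^{-2}\big\}$$

*queries in the worst case. Moreover:*

- *Each objective is $C^\infty$ away from $x=0$, and the oracle may also return $\nabla_xf$ there.*
- *The value function is a known multiple of $\|x\|$.*
- *If $\nu=0$, the oracles are exact and a global inner maximizer is known for every $x$.*

**Corollary 5.3 (Classification).** *Fix $\omega$. An $(\epsilon,\epsilon)$-GGSP can be found with $\mathrm{poly}(d_1,d_2,D,\Delta,1/\epsilon)$ queries, for a polynomial depending on $\omega$, if and only if there is $k\ge1$ such that*

$$\text{for every small }a>0,\text{ some }t\in[a^k,a]\text{ satisfies }\omega(t)\le at.\tag{2}$$

*If $\omega$ is convex and $\omega(0)=0$, this holds exactly when $\omega(t)\le t^{1+\beta}$ near zero for some $\beta>0$.*

**Corollary 5.4 (Łojasiewicz exponents).** *Let $\omega(t)=t^{1/\theta}$, $\delta=\epsilon$ and $\Delta=1$, with $\epsilon$ small.*

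1. *For fixed $\theta\in(1/2,1)$ and $k=\theta/(1-\theta)$, the complexity lies between $\widetilde\Omega(\epsilon^{-2k})$ and $\widetilde{\mathcal O}(d_1^{3/2}\epsilon^{-k-4}+\epsilon^{-4k})$. The lower bound holds in polylogarithmic dimension.*
2. *For $\theta=1$, at least $\exp(\epsilon^{-c})$ exact queries are needed, with $d_1,d_2\le1/\epsilon$.*

**Corollary 5.5 (PŁ with an additive error).** *Let $\omega(t)=t^2/(2\mu)+\zeta$, with $0<\mu\le1$ and $\delta=\epsilon$.*

1. *If $\zeta\le\mu\epsilon^2/4608$, then $\mathrm{poly}(d_1,\Delta,1/\mu,1/\epsilon)$ queries suffice.*
2. *If $\zeta\ge A^2\mu\epsilon^2/2$ with $A_0\le A\le1/\epsilon$, then $\exp(A^c)$ exact queries are needed.*

The next result supplies the tractable side of both separations.

**Proposition 5.6 (Two easier problems).** *Suppose Assumptions 3.1–3.3 hold and $0<\nu\le\epsilon/2$. In each case below, $\mathrm{poly}(d_1,D,\Delta,1/\delta,1/\nu)$ queries suffice.*

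*(a) If $\nabla f$ is $1$-Lipschitz and $\omega(\nu)\le\epsilon^2/100$, one can find a $(\delta,\epsilon)$-GGSP.*

*(b) If $\omega(\nu)\le\delta\epsilon/(16d_1)$, one can find $x$ with $\min_{h\in\partial_\delta\Phi(x)}\|x-\mathcal P_{\mathcal X}(x-h)\|\le\epsilon$.*

**Remark.** For $\omega(t)=t$, both parts apply with an inverse-polynomial $\nu$. Part (a) applies with $\nu=\epsilon^2/100$ for every exponent in Corollary 5.4.

## 6 AN ILLUSTRATION OF THE OBSTRUCTION

For $g$ in the unit ball and small $x$, consider

$$\langle x,g\rangle+\tfrac12(\|g\|^2-1).$$

Its value function is $\|x\|$. At every inner maximizer, the outer gradient $g$ has norm one. Two inner critical points violate gradient dominance: one near $g=0$, and the antipode $g=-x/\|x\|$.

We add inner variables and perturb the objective near both points, so that locating a remaining critical point requires solving a Brouwer problem. The perturbation at the antipode must follow the direction of $x$. We make it positively homogeneous in $x$, so that the gap and the slope both scale with $\|x\|$. This is the only source of nonsmoothness.

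The remaining critical points are then hard to find, but they still exist. We remove them with one more inner block $z$. At each of these points, the gradient in $z$ points toward a hidden vertex of a cube, near which the inner gap vanishes. The resulting objective is gradient dominated everywhere. It has exact stationary pairs, with $x=0$ and $z$ near that vertex.

## 7 CONCLUSION

With a Lipschitz outer variable, a convex inner modulus yields polynomial complexity exactly when it beats gradient dominance by a power. Concavity and PŁ are each tractable, but the linear gradient inequality they share is not enough. Algorithms for nonsmooth problems with a policy-optimizing adversary must therefore use more than that inequality.

We have not optimized the constant $c$ or the powers in Theorem 5.1. The exact exponent in Corollary 5.4(1) remains open, and its lower bound uses oracle noise.

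## A STRUCTURAL DISTINCTION FROM PRIOR WORK

Algorithm 1 follows the multi-step pattern of Nouiehed et al. (2019) and uses the averaged value function of Anonymous (2026) as its potential. It does not use that paper's gradient tracking, because a general modulus need not control the distance to a maximizer. Proposition 5.6(a) adapts the proximal dual argument of Zhang et al. (2020b) and Li et al. (2025).

In Lemma D.2, Step 1 uses diagonal sampling in the manner of Chen et al. (2009). Step 2 is a short version of the construction of Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026). The device of guessing an unknown scalar with many copies is theirs, and we reuse it for a Lagrange multiplier in Lemma D.3.

The new ingredients are the homogeneous perturbation at the antipode and the hidden block that makes the inner inequality hold everywhere.

## B PROOF ROADMAP

1. **Upper bounds.** Appendix C proves Theorem 5.1 and Proposition 5.6.
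2. **Hiding a saddle.** Lemma D.2 perturbs a quadratic form so that its critical points encode Brouwer fixed points.
3. **The objective.** Lemma D.3 proves gradient dominance. Lemma D.4 shows that a stationary pair exposes a fixed point or correlates with the hidden vertex.
4. **Main results.** Appendix E rescales the objective, adds noise, and proves Theorem 5.2 and the corollaries.

## C PROOFS OF THE UPPER BOUNDS

**Lemma C.1.** *After a short $(M,t)$-step, $\operatorname{dist}(-\nabla h(z^+),N_C(z^+))\le t$. After any other $(M,t)$-step, $h(z^+)\le h(z)-t\|z^+-z\|/4$.*

*Proof.* Put $d=z^+-z$. Then $-\hat g-2Md\in N_C(z^+)$, so the distance is at most $3M\|d\|+t/8$. This gives the first claim. The same inclusion gives $\langle\hat g,d\rangle\le-2M\|d\|^2$, and hence
$$h(z^+)-h(z)\le-\tfrac32M\|d\|^2+\tfrac t8\|d\|.$$
Now use $M\|d\|>t/4$. □

By a median of means, a mean with variance $V\ge t^2$ can be estimated to error $t$, with failure probability $\eta$, from $\mathcal O(Vt^{-2}\log(1/\eta))$ samples. Below we bound the number of steps assuming that all estimates are accurate. We stop the algorithm at that bound and choose $\eta$ by a union bound.

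### C.1 PROOF OF THEOREM 5.1

Consider a round that starts at $x$. After its first stage, $S(x,y)\le\nu/2$. Each outer step has length at most $\rho\le r$, so the path in this round has length $l\le2r$. Every point $x''$ within $\rho$ of the path therefore satisfies

$$S(x'',y)\le\nu/2+3r=\nu,\qquad \Gamma(x'',y)\le\omega(\nu)\le\epsilon r/8.\tag{3}$$

If the algorithm returns, then (3), Lemma C.1 and Lemma 4.2 bound both normal-cone residuals by $\epsilon$. The first inequality in (1), applied to each block, shows that the output is a GGSP.

Otherwise the round ends at some $x'$, with $l\ge r$. Averaging (3) over the ball about $x'$ gives

$$\Phi_\rho(x')\le f_\rho(x',y)+\frac{\epsilon r}{8}\le f_\rho(x,y)-\frac{\epsilon l}{4}+\frac{\epsilon r}{8}\le\Phi_\rho(x)-\frac{\epsilon l}{8}.$$

The function $\Phi_\rho$ can decrease by at most $\Delta+2\rho\le2\Delta$. Completed rounds thus have total length at most $16\Delta/\epsilon$, and there are at most $96\Delta/(\epsilon\nu)$ of them.

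Each outer step that is not short has length greater than $\epsilon\rho/(4\sqrt{d_1})$. There are therefore $\mathcal O(\Delta\sqrt{d_1}/(\rho\epsilon^2))$ outer steps, each using $\widetilde{\mathcal O}(d_1/\epsilon^2)$ values.

Each inner step that is not short raises $f$ by at least $\nu^2/64$. The first round begins with gap at most $\Delta$. By (3), later rounds begin with gap at most $\epsilon\nu/48$. The total rise is at most $3\Delta$, and each round has one short inner step. There are therefore $\mathcal O(\Delta/\nu^2)$ inner steps, each using $\widetilde{\mathcal O}(\nu^{-2})$ gradients. □

### C.2 PROOF OF PROPOSITION 5.6

(a) For a center $\bar x\in\mathcal X$, define
$$\psi(y)=\min_{x\in\mathcal X}\{f(x,y)+\|x-\bar x\|^2\},$$
and let $x(y)$ be the minimizer. The subproblem is $1$-strongly convex and $3$-smooth. Hence $x(y)$ is $1$-Lipschitz, and $\nabla\psi(y)=\nabla_yf(x(y),y)$ is $2$-Lipschitz. Also $\|x(y)-\bar x\|\le1$.

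Set $\eta=\nu^2/100$. Inexact projected gradient descent finds $\hat x\in\mathcal X$ within $\eta$ of $x(y)$ using $\mathrm{poly}(d_1,1/\eta)$ values. Here we use Lemma 4.2 with a small radius $\rho$, for which the bias is at most $\rho$. We can therefore apply $(2,\nu)$-steps to $-\psi$. Since $\psi$ is $1$-Lipschitz, after $\mathcal O(1+D/\nu^2)$ steps we reach $y$ with $S(x(y),y)\le\nu$.

If $\|\hat x-\bar x\|\le\epsilon/5$, optimality of $x(y)$ bounds its outer residual by $2\epsilon/5+2\eta$. That residual is $3$-Lipschitz in $x$, and $S(\hat x,y)\le\nu+\eta$. So $(\hat x,y)$ is a GGSP.

Otherwise $\|x(y)-\bar x\|\ge\epsilon/6$, and
$$\Phi(\hat x)\le\eta+\omega(\nu)+f(\bar x,y)-\epsilon^2/36\le\Phi(\bar x)-\epsilon^2/100.$$
Restart from $\hat x$. There are at most $100\Delta/\epsilon^2$ restarts.

(b) At each of $x\pm\delta u$, use $(1,\nu)$-steps to find an inner point with gap at most $\omega(\nu)$. Estimate the difference of the two values to error $\delta\epsilon/(16d_1)$ using common samples; one sampled difference has second moment at most $4\delta^2+D^2$. This reproduces the two-point estimator of $\nabla\Phi_\delta(x)$ to error $\epsilon/16$. Averaging over polynomially many $u$ gives error $\epsilon/8$. Apply $(\sqrt{d_1}/\delta,\epsilon)$-steps to $\Phi_\delta$ until one is short, and conclude with Lemmas C.1 and 4.2. □

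## D TECHNICAL LEMMAS FOR THE LOWER BOUND

**Theorem D.1 (Babichenko, 2016).** *There are absolute constants $\lambda_0\ge1$, $\epsilon_0\in(0,1)$ and $c_0>0$ such that the following holds for large $n$. Consider maps $T:[0,1]^n\to[0,1]^n$ that are $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$. A randomized algorithm that, for every such $T$, finds $a$ with $\|T(a)-a\|_\infty\le\epsilon_0$ with probability at least $1/2$ needs $2^{c_0n}$ evaluations in the worst case.*

Call such an $a$ a *solution of $T$*. Fix a nondecreasing $C^\infty$ function $\kappa$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

### D.1 HIDING A SADDLE

**Lemma D.2.** *There are integers $m,\Lambda=\mathrm{poly}(n)$ such that, for every $T$ as above and every $\tau\in(0,1]$, some $C^\infty$ function $b(v,w,s)$ on $\mathbb R^m\times\mathbb R^m\times[-1,1]$ has the following properties.*

*(a) $|b|\le\Lambda\tau^2$, $\|\nabla b\|\le\Lambda\tau$, $\|\nabla^2b\|\le\Lambda$ and $\partial_sb\ge0$.*

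*(b) At every point, either $\|(v+\nabla_vb,\,-w+\nabla_wb)\|\ge\tau/\Lambda$ or $\partial_sb\ge\tau^2/\Lambda$.*

*(c) Given $(v,w)$, a procedure using at most $\Lambda$ evaluations of $T$ does one of two things. It may return a solution of $T$, and we then call $(v,w)$ **revealing**. Otherwise it determines $b$ near $\{(v,w)\}\times[-1,1]$, and $b$ is independent of $s$ there.*

*Proof.* **Step 1: smoothing $T$.** Extend $T$ to $\mathbb R^n$ by first projecting onto the cube. Put $h=\epsilon_0/\lambda_0$ and consider the $n+1$ grids
$$h\big(\mathbb Z^n+\tfrac{k}{n+1}\mathbf 1\big),\qquad 0\le k\le n.$$
Choose a smooth $\phi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$, equal to one for $|t|\le\frac12-\frac1{4(n+1)}$, and with first three derivatives bounded by $\mathrm{poly}(n)$. Summing over the points $p$ of all the grids, define

$$\phi_p(a)=\prod_{i=1}^n\phi\Big(\frac{a_i-p_i}{h}\Big),\qquad \widetilde T(a)=\frac{\sum_p\phi_p(a)T(p)}{\sum_p\phi_p(a)}.$$

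Near any $a$, at most one weight per grid is nonzero. Each coordinate of $a$ makes the weight of the nearest grid point smaller than one for at most one grid. Some weight therefore equals one, and the denominator is at least one.

It follows that $\widetilde T$ takes values in $[0,1]^n$, has its first three derivatives bounded by $\mathrm{poly}(n)$, and is locally determined by $n+1$ evaluations. Also $\|\widetilde T-T\|_\infty\le\epsilon_0/2$. Hence any $a$ with $\|a-\widetilde T(a)\|_\infty\le\epsilon_0/2$ projects to a solution of $T$.

**Step 2: encoding solutions as critical points.** Let $K=\lceil4/\epsilon_0\rceil$. For $j\in[n]$, $k\in[K]$ and integers $|i|\le I$, introduce variables $a_{jki},p_{jki}\in\mathbb R^n$. Define

$$q_{jk}=\sum_i\|p_{jki}\|^2,\qquad \bar a_j=\frac1K\sum_k\kappa(q_{jk}),\qquad \chi_{jk}=\kappa\big(K\widetilde T_j(\bar a)-k+1\big),$$

$$c_{jk}=\chi_{jk}\big(1-\kappa(q_{jk}-1)\big),\qquad U_{jk}=\sum_i\langle\widetilde T(a_{jki}),p_{jki}\rangle,$$

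$$B=\sum_{j,k,i}\Big(\langle a_{jki},p_{jki}\rangle+\frac{i}{2K}\|p_{jki}\|^2\Big)-\sum_{j,k}c_{jk}U_{jk}.$$

Each $c_{jk}$ is a function of the vector $q$, and this function does not involve $I$. It vanishes with its derivatives when $q_{jk}\ge2$. By Cauchy–Schwarz, $|U_{jk}|\le\sqrt{n(2I+1)q_{jk}}$. Therefore

$$Z_{jk}:=\sum_{j',k'}U_{j'k'}\frac{\partial c_{j'k'}}{\partial q_{jk}}\qquad\text{satisfies}\qquad|Z_{jk}|\le\mathrm{poly}(n)\sqrt I.$$

Choose $I=\mathrm{poly}(n)$ so that $|Z_{jk}|\le I/(2K)$ everywhere. Differentiation gives

$$\nabla_{a_{jki}}B=p_{jki}-c_{jk}\,\widetilde T'(a_{jki})^\top p_{jki},$$
$$\nabla_{p_{jki}}B=a_{jki}-c_{jk}\widetilde T(a_{jki})+2\Big(\frac i{2K}-Z_{jk}\Big)p_{jki}.$$

We claim that if $\|\nabla B\|\le1/K$, then $\bar a$ or some $a_{jki}$ projects to a solution.

Suppose first that $\chi_{jk}=1$ and $q_{jk}\le1$ for some $j,k$. Then $c_{jk}=1$. Choose $i$ with $|i/(2K)-Z_{jk}|\le1/(4K)$. The second formula gives
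$$\|a_{jki}-\widetilde T(a_{jki})\|\le3/(2K)\le\epsilon_0/2.$$

In the remaining case, $\chi_{jk}=1$ always implies $\kappa(q_{jk})=1$. By the first formula, $\chi_{jk}=0$ implies $q_{jk}\le K^{-2}$, and so $\kappa(q_{jk})=0$. Put $t=K\widetilde T_j(\bar a)$. We have $\chi_{jk}=1$ for $k\le t$ and $\chi_{jk}=0$ for $k\ge t+1$. Hence $K\bar a_j\in[\lfloor t\rfloor,\lceil t\rceil]$. This gives $\|\bar a-\widetilde T(\bar a)\|_\infty\le1/K$ and proves the claim.

In each block, change variables to
$$v=\tfrac1{\sqrt2}\big(a+\tfrac{i}{2K}p+p\big),\qquad w=\tfrac1{\sqrt2}\big(a+\tfrac{i}{2K}p-p\big).$$
This map and its inverse have norm $\mathrm{poly}(n)$. In the new coordinates,
$$B=\tfrac12\|v\|^2-\tfrac12\|w\|^2+b_1(v,w).$$
Because of the cutoffs, $b_1$ and its first three derivatives are globally bounded by $\mathrm{poly}(n)$. For some $1\le P=\mathrm{poly}(n)$, every point with $\|\nabla_{v,w}B\|\le1/P$ yields a solution.

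**Step 3: the extra direction.** Let $\beta=1-\kappa(P^2\|\nabla B\|^2)$. Its first two derivatives are bounded by some $1\le P'=\mathrm{poly}(n)$. Set

$$\eta=\frac1{4PP'},\qquad b_2=b_1+\eta s\beta,\qquad b(v,w,s)=\tau^2b_2(v/\tau,w/\tau,s).$$

Where $\|\nabla B\|\le1/(2P)$, we have $\partial_sb_2=\eta$. Elsewhere, $\|\nabla_{v,w}(B+\eta s\beta)\|\ge1/(4P)$. This proves (a) and (b) for a large enough $\Lambda$.

For (c), determine $\widetilde T$ near $\bar a$ and near every $a_{jki}$, and compute $\nabla B(v/\tau,w/\tau)$. If its norm is at most $1/P$, Step 2 gives a solution. If not, $\beta$ vanishes nearby. □

### D.2 THE OBJECTIVE

For a small absolute constant $c_1\le1/100$, set

$$J=25\Lambda^4,\quad \tau=\frac{c_1}{J\Lambda},\quad \varrho=\frac\tau\Lambda,\quad R=\frac\varrho8,\quad \sigma_j=1+\frac{j\varrho}2\in[\tfrac12,2]\quad(|j|\le J).$$

Let $d_1=(2J+1)m$. Split vectors in $\mathbb R^{d_1}$ into blocks of size $m$, indexed by $|j|\le J$. Let $\mathcal X$ be the ball of radius $R$, and take $\bar\delta=R$. The inner variable is $y=(g,w',w,z)$, with $g,w\in\mathbb R^{d_1}$ and $w'\in\mathbb R^m$. Its domain is

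$$\mathcal Y=\{\|g\|\le1\}\times\{\|w'\|\le1\}\times\{\|w\|\le\tfrac14\}\times[-1,1]^n.$$

For a hidden vertex $z^\star\in\{\pm1\}^n$, put $s=\langle z^\star,z\rangle/n$. For a unit vector $u\in\mathbb R^{d_1}$, define

$$W_0=\big(1-\kappa(\|g\|)\big)\,b(g_0,w',s),\qquad W_1=\kappa(-\langle u,g\rangle)\sum_j\sigma_j^{-1}\,b(u_j+\sigma_jg_j,\,w_j,\,s).$$

By Lemma D.2(a), their values and gradients in $(u,g,w',w,s)$ are $\mathcal O(J\Lambda\tau)=\mathcal O(c_1)$. Choose $c_1$ so that all of these have norm at most $1/100$. Set

$$E_0=\tfrac12(1-\|g\|^2)+\tfrac12\|w'\|^2-W_0,\qquad E_1=1-\langle u,g\rangle+\sum_j\frac{\|w_j\|^2}{2\sigma_j}-W_1.$$

Finally, with $u=x/\|x\|$, define

$$E=E_0+\|x\|E_1,\qquad F(x,y)=\|x\|-\big(1-\kappa(s)\big)E.\tag{4}$$

At $x=0$ we set $E=E_0$.

The term $W_0$ vanishes for $\|g\|\ge3/4$, and $W_1$ vanishes for $\langle u,g\rangle\ge-1/4$. Hence $E_0,E_1\ge0$. Both are zero at $g=u$, $w'=0$, $w=0$. So this point is an inner maximizer, with $u$ arbitrary at $x=0$, and
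$$\max_yF(x,y)=\|x\|.$$
We also have $E_1\le4$, $E\le2$, $\partial_sE_0\le0$ and $\partial_sE_1\le0$.

If a map $\varphi$ on the unit sphere is bounded by $M$ and is $M$-Lipschitz, then $x\mapsto\|x\|\varphi(x/\|x\|)$ is $3M$-Lipschitz. Apply this to $E_1$ and $\nabla_yE_1$. It shows that $F$ and $\nabla_yF$ are $\mathrm{poly}(n)$-Lipschitz on $\{\|x\|\le2R\}\times\mathcal Y$.

### D.3 GRADIENT DOMINANCE

Let $S_E$ be the distance from $-\nabla_{(g,w',w)}E$ to the normal cone of the product of the three balls. Write $\Gamma_F$ and $S_F$ for the gap and slope of $F$.

**Lemma D.3.** *For $\|x\|\le2R$ and $y\in\mathcal Y$,*

$$S_E+|\partial_sE|\ge\varrho^2E/16,\qquad\text{and}\qquad S_E+|\partial_sE|\ge\varrho^2\ \text{ if }\|g\|<1.\tag{5}$$

*Consequently, $\Gamma_F\le32n\varrho^{-2}S_F$.*

*Proof.* **Case 1: $\|g\|<1$.** The term $\|x\|E_1$ does not depend on $w'$, and its $g$-gradient has norm at most $\varrho/2$.

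- If $\|g\|>1/4$, then $S_E\ge\|\nabla_gE\|\ge\frac14-\frac1{100}-\frac\varrho2\ge\frac18$.
- If $\|w'\|=1$, the feasible direction $-w'$ gives $S_E\ge0.99$.
- Otherwise, both blocks are interior, and the cutoff in $W_0$ equals one with zero gradient. Thus $-\nabla_{(g_0,w')}E_0=(g_0+\nabla_vb,\,-w'+\nabla_wb)$. Lemma D.2(b) gives $S_E\ge\varrho/2$ or $|\partial_sE|\ge\tau^2/\Lambda\ge\varrho^2$.

Since $E\le2$, both bounds in (5) follow.

**Case 2: $\|g\|=1$.** Here $E_0=\frac12\|w'\|^2$, so $S_E\ge\|w'\|\ge E_0$. This settles the case $x=0$.

For $x\ne0$, let $S_1$ be the larger of two quantities: the norm of the part of $\nabla_gE_1$ orthogonal to $g$, and the slope of $-E_1$ in $w$. Since $\nabla_gE_0=-g$, we have $S_E\ge\|x\|S_1$. It suffices to prove

$$S_1+|\partial_sE_1|\ge\varrho^2E_1/8,\tag{6}$$

because multiplying (6) by $\|x\|$ and averaging with $S_E\ge E_0$ gives (5).

Put $t=\langle u,g\rangle$. The part of $u$ orthogonal to $g$ has norm $\sqrt{1-t^2}$.

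If $t\ge-1/4$, then $W_1$ and its gradient vanish. We have $1-t\le\sqrt{5/3}\sqrt{1-t^2}$, and the direction $-w$ gives $\sum_j\|w_j\|^2/\sigma_j\le S_1$. Hence $E_1\le2S_1$, which implies (6).

If $-3/4<t<-1/4$, then $S_1\ge1/2$. If $\|w\|=1/4$, the direction $-w$ gives $S_1\ge\frac18-\frac1{100}$. Because $E_1\le4$, inequality (6) holds whenever $S_1>\varrho/8$, which covers both situations.

It remains to treat $t\le-3/4$, $\|w\|<1/4$ and $S_1\le\varrho/8$. The cutoff in $W_1$ now equals one with zero gradient. Write $v_j=u_j+\sigma_jg_j$, and let $d$ have blocks $d_j=\nabla_vb(v_j,w_j,s)$. Then

$$-\nabla_gE_1=u+d=-\sigma g+e$$

for a scalar $\sigma$ and a vector $e\perp g$ with $\|e\|\le\varrho/8$. Since $\|d\|\le1/100$, we have $\sigma=-\langle u+d,g\rangle>0$. So $\sigma=\|u+d-e\|$, and

$$|\sigma-1|\le\|d\|+\|e\|\le\sqrt{2J+1}\,\Lambda^2\varrho+\varrho/8\le J\varrho/2 .$$

Some $j$ therefore satisfies $|\sigma-\sigma_j|\le\varrho/4$. In that block,

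$$\|v_j+\nabla_vb\|=\|e_j+(\sigma_j-\sigma)g_j\|\le\frac{3\varrho}8,\qquad \|-w_j+\nabla_wb\|=\sigma_j\|\nabla_{w_j}E_1\|\le\frac\varrho4.$$

The first alternative in Lemma D.2(b) fails, so the second holds. All blocks contribute to $\partial_sE_1$ with the same sign. Thus $|\partial_sE_1|\ge\varrho^2/2$, which proves (6).

**The consequence.** Write $\pi=1-\kappa(s)$, so that $\Gamma_F=\pi E$. If $z=z^\star$, then $\Gamma_F=0$. Otherwise some coordinate of $z$ can move toward $z^\star$. Since
$$\nabla_zF=\frac{\partial_sF}{n}\,z^\star,\qquad \partial_sF=\kappa'(s)E+\pi|\partial_sE|\ge0,\tag{7}$$
we get $S_F\ge\pi|\partial_sE|/n$. Also $S_F\ge\pi S_E$. By (5), $2nS_F\ge\varrho^2\pi E/16$. □

### D.4 LOCATION OF THE STATIONARY POINTS

Choose $H=\mathrm{poly}(n)$ that bounds $32n\varrho^{-2}$, both dimensions, both diameters, and the Lipschitz constants of $F$ and $\nabla_yF$. Put $\epsilon_1=\varrho^3/1000$.

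Call $(x,y)$ *ordinary* if $s<1/4$ and none of the arguments of $b$ in (4) is revealing. At $x=0$, only the argument in $W_0$ counts. At an ordinary point, $\kappa(s)=0$, $\partial_sE=0$ and $\nabla_zF=0$.

**Lemma D.4.** *Let $(x,y)\in\mathcal X\times\mathcal Y$ and $y^+=\mathcal P_{\mathcal Y}(y+\nabla_yF(x,y)/H)$. Suppose that $(x,y)$ and $(x,y^+)$ are ordinary. Then, for every Goldstein radius $\delta<R$, one of the two blockwise residuals of $F$ at $(x,y)$, with stepsizes $1/H$, exceeds $\epsilon_1$.*

*Proof.* Suppose both are at most $\epsilon_1$. By (1), $S_F(x,y^+)\le2\epsilon_1$. Since $(x,y^+)$ is ordinary, (5) gives

$$\|g^+\|=1,\qquad E(x,y^+)\le32\epsilon_1/\varrho^2<R/2.\tag{8}$$

For the fixed inner point $y$ and every $x'$,

$$F(x',y)=\langle x',g\rangle-\|x'\|\sum_j\frac{\|w_j\|^2}{2\sigma_j}+\|x'\|\,W_1\Big(\frac{x'}{\|x'\|},y\Big)-E_0.$$

The two middle terms together are $(\frac1{16}+\frac1{50})$-Lipschitz in $x'$. Moreover, $\|g-g^+\|\le\epsilon_1$. Every $h\in\partial_{\delta,x}F(x,y)$ therefore satisfies $\|h-g^+\|\le1/10$.

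Take $h$ attaining the outer residual. Put $x^+=\mathcal P_{\mathcal X}(x-h/H)$ and $G=H(x-x^+)$. Then $G-h\in N_{\mathcal X}(x^+)$, and this vector lies within $1/5$ of $-g^+$. In particular it is nonzero, so $\|x^+\|=R$ and $\langle g^+,x^+\rangle\le R/5$. Since $\|x-x^+\|\le\epsilon_1\le R/100$,

$$E(x,y^+)\ge0.99\|x\|-\langle x,g^+\rangle\ge0.98R-0.21R>R/2.$$

This contradicts (8). □

## E PROOFS OF THE MAIN RESULTS

### E.1 PROOF OF THEOREM 5.2

**Scaling.** Choose $n=\lfloor A^{c'}\rfloor$, where the absolute constant $c'>0$ is small enough that $3H^2/\epsilon_1\le A$ for large $A$. Put $\alpha=H\epsilon/\epsilon_1$, so that
$$3\alpha H\le A\epsilon\le1.$$
Dilate both domains by $\alpha$ and define

$$f_0(x,y)=\frac{\alpha^2}{H}F\Big(\frac x\alpha,\frac y\alpha\Big),\qquad f(x,y;\xi)=f_0(x,y)-\xi\,\nu\sum_{i=1}^n(\alpha-z_i^\star z_i).$$

If $\nu>0$, let $\xi=1/p$ with probability $p=4n\nu^2\le1$, and $\xi=0$ otherwise. If $\nu=0$, the last term is absent and the oracles are exact.

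**Assumptions 3.1 and 3.2.** The function $f_0$ is $\alpha$-Lipschitz, and $\nabla_yf_0$ is $1$-Lipschitz. The added term is affine. Its Lipschitz constant $\xi\nu\sqrt n$ has second moment at most $1/4$, and $\alpha\le1/3$. This gives the regularity and oracle bounds.

Both diameters are at most $\alpha H\le1$, so we may take $D=\Delta=1$. The ambient radius is $\alpha R>\epsilon\ge\delta$.

The added term is nonpositive and vanishes at $z=\alpha z^\star$. Hence $\Phi(x)=\alpha\|x\|/H$. The other structural claims of the theorem follow from Appendix D.2.

**Assumption 3.3.** At $z=\alpha z^\star$ the gap is zero. Elsewhere, put $t=\max\{S_{f_0},\nu\}$, which lies in $[\nu,A\epsilon]$.

By (7), $\nabla_zf_0$ is a nonnegative multiple of $z^\star$. Adding $\nu z^\star$ does not decrease the slope, and it makes the slope at least $\nu$. So $S_f\ge t$. Lemma D.3 and the hypothesis on $\omega$ now give

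$$\Gamma_f\le\alpha H\,S_{f_0}+2n\alpha\nu\le3\alpha Ht\le A\epsilon t\le\omega(t)\le\omega(S_f).$$

**Stationarity.** Call a point ordinary if its preimage under the dilation is. Unit stepsizes for $f_0$ correspond to stepsizes $1/H$ for $F$, and residuals are multiplied by $\alpha/H=\epsilon/\epsilon_1$.

At an ordinary point, $\nabla_zf_0=0$, while $f$ and $f_0$ have the same residuals in all other blocks. An ordinary $(\delta,\epsilon)$-GGSP of $f$ is therefore also one of $f_0$. By Lemma D.4, its successor $(x,y^+)$ under $f_0$ is not ordinary. That successor has the same $z$, so it contains a revealing argument.

**Reduction.** Set $c=c'/2$. Suppose an algorithm succeeds on every pair $(T,z^\star)$ using at most
$$Q\le\min\{\exp(A^c),(A\nu)^{-2}\}$$
queries. Given $T$, simulate it by computing all answers with $s$ and $\xi$ replaced by zero. At each query, at the output, and at the output's successor, apply Lemma D.2(c) to all arguments of $b$. Stop if a solution of $T$ is found. This uses at most $(Q+2)(2J+2)\Lambda$ evaluations of $T$.

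Couple the simulation with a true run that uses the same internal randomness and a uniformly random $z^\star$. The simulated points do not depend on $z^\star$. By Hoeffding's inequality, each has $s\ge1/4$ with probability at most $e^{-n/32}$. Each of the at most $Q$ samples is nonzero with probability $p$. For large $A$, the probability that any of these events occurs is at most

$$(Q+1)e^{-n/32}+4n/A^2\le1/6.$$

With probability at least $1/2$, none of them occurs and the true run succeeds. On this event, the two runs receive identical answers until the simulation meets a revealing argument. If it meets none among the queries and the output, then the output is an ordinary GGSP, and its successor contains a revealing argument.

The simulation therefore solves every $T$ with probability at least $1/2$. For large $A$, it uses fewer than $2^{c_0n}$ evaluations, which contradicts Theorem D.1. □

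### E.2 PROOF OF COROLLARY 5.3

If (2) holds, apply it with $a=\epsilon/48$, and use the resulting $t$ as $\nu$ in Theorem 5.1. This gives a polynomial bound for small $\epsilon$. Larger $\epsilon$ follow by solving to a smaller accuracy.

If (2) fails for every $k$, then for each $k\ge2$ there are arbitrarily small $a$ with $\omega(t)>at$ on $[a^k,a]$. Apply Theorem 5.2 with $A=1/a$, $\epsilon=a^2$ and $\nu=a^k$. For small $a$, it gives $\epsilon^{1-k}$ queries in dimensions at most $\epsilon^{-1/2}$. Since $k$ is arbitrary, no polynomial bound holds.

If $\omega$ is convex and $\omega(0)=0$, then $\omega(t)/t$ is nondecreasing. Condition (2) is then equivalent to $\omega(a^k)\le a^{k+1}$ for small $a$, that is, to $\omega(t)\le t^{1+1/k}$ near zero. □

### E.3 PROOF OF COROLLARY 5.4

For $\theta<1$, we have $\omega(t)/t=t^{1/k}$. The upper bound is Theorem 5.1 with $\nu=(\epsilon/48)^k$.

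For the lower bound, take $A=(2k\log(1/\epsilon))^{1/c}$ and $\nu=(A\epsilon)^k$. Since $k>1$, we have $\nu\le\epsilon$ for small $\epsilon$. Theorem 5.2 gives $A^{-2k-2}\epsilon^{-2k}$ queries.

For $\theta=1$, take $A=1/\epsilon$ and $\nu=0$. □

### E.4 PROOF OF COROLLARY 5.5

In the first case, $\nu=\mu\epsilon/48$ gives $\omega(\nu)=\epsilon\nu/96+\zeta\le\epsilon\nu/48$, so Theorem 5.1 applies.

In the second case, the arithmetic–geometric mean inequality gives
$$\omega(t)\ge t\sqrt{2\zeta/\mu}\ge A\epsilon t\qquad\text{for every }t\ge0.$$
Theorem 5.2 applies with $\nu=0$. □
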